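# Sparse, Smooth and Forgetful: an exponential time–memory trade-off in the Dynamic Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many snapshots are needed to find the communities of a Dynamic Stochastic Block Model (DSBM) when the past cannot be stored. Existing guarantees for sparse, slowly varying networks rely on a time-smoothed adjacency matrix, which may be much larger than a snapshot. We show that, for any fixed number of communities, doing without it leads to a sharp transition in an explicit signal-to-noise ratio $\theta$. If $\theta>1$, then $O(n\log n)$ bits and a logarithmic number of correlation times suffice. If $\theta<1$, every algorithm needs either memory of the order of the smoothed matrix, which can reach $n^2$ bits, or $e^{\Omega(n)}$ snapshots. No complexity assumption is used. With enough communities, exponentially many snapshots are also sufficient, so this is a true hard phase. We also compute the exact threshold of the spectral method for general smoothing profiles, and show that its optimal value is $\theta=2/3$.

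## 1 Introduction

A dynamic network is usually observed as a stream of snapshots. When the snapshots are sparse, its communities can only be found by accumulating evidence over time. When the communities also drift, this evidence becomes obsolete. The Markov DSBM [27] is the standard model of this situation: each node changes community with probability $\varepsilon_n$ at each step, and each snapshot is an SBM given the current memberships.

The most common method is to apply Spectral Clustering to a weighted average of past adjacency matrices [6, 20]. Keriven and Vaiter [16] proved that it is consistent even at bounded degree, provided that the drift is slow enough. They favour exponential weights because these suit streaming computation, but they observe that the smoothed matrix can be dense. Indeed, the slower the drift, the more edges are worth keeping. This raises the question that we answer here: can one store less and compensate by watching the network for longer?

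**Hard phases and memory constraints.** Statistical physics predicts that an SBM with many communities has a hard phase, in which detection is possible but takes exponential time [7]. Ghasemian et al. [12] conjectured a detectability threshold for the DSBM, along with a hard phase of the same kind. Rigorous evidence for such predictions concerns restricted classes of estimators, such as low-degree polynomials [13].

Under a memory constraint, unconditional lower bounds become possible. Raz [22] proved that learning parities takes quadratic memory or exponentially many samples, and this was extended to many problems with nearly orthogonal hypotheses [11]. For graphs, there are space lower bounds for Max-Cut [14], and polynomial trade-offs for noisy partitions [10] and for planted structures such as bicliques [9]. These results do not locate a critical signal-to-noise ratio. Sharp transitions are known for particular procedures, such as Oja's algorithm [8]. Wu et al. [26] determine limits of local streaming algorithms for block models, and leave general memory constraints aside. To our knowledge, no exponential lower bound valid up to an exact threshold was known for general bounded-memory algorithms in a block model.

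**Contributions.** We work in the sparse and smooth regime of [16], with a contrast between communities at the critical scale.

- Our main result is that, for $\theta<1$ and any number of communities, no algorithm beats random guessing during the first $e^{cn}$ steps, unless it has memory of the order of the smoothed matrix.
- The threshold is exact: for $\theta>1$, a power method succeeds quickly with $O(n\log n)$ bits.
- The exponential time is also exact: for every $\theta<1$ and enough communities, $O(n\log n)$ bits suffice after $e^n$ steps.
- We find the threshold of the smoothed spectral method as a function of its weights. The uniform and exponential weights of [16] both go below $1$, and the infimum is $2/3$. Hence the memory bound cannot be improved in general.

**Outline.** Section 2 presents the model. Section 3 relates clustering to a potential function on posterior laws. Sections 4 and 5 state the results for small memory and for the smoothed matrix. The main theorem is proved in Section 6. Technical estimates and the analyses of the algorithms are in the Appendix.

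## 2 Framework and notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius product and norm, $|\cdot|$ for the norm of $\mathbb R^{K-1}$, and $\|\cdot\|_{\rm op}$ for the spectral norm. Relative entropy $\mathrm{KL}$ and mutual information $I$ are in nats. "With high probability" means with probability tending to $1$. We often use the Donsker–Varadhan inequality
$$\mathbb E_\nu F\le \mathrm{KL}(\nu\|\mu)+\log \mathbb E_\mu e^{F}.\tag{1}$$

**Dynamic SBM.** There are $n$ nodes and a fixed number $K\ge2$ of communities. Initial memberships are independent and uniform. At each step, each node independently moves, with probability $\varepsilon_n$, to a uniformly chosen other community. Equivalently, it is left alone with probability $\eta=1-\frac{K}{K-1}\varepsilon_n$, and is otherwise *refreshed* with a uniform label. Given the memberships, all edges of all snapshots $A_t$ are independent. They have probability $\alpha_n$ inside communities and $\tau_n\alpha_n$ across, with $0\le\tau_n<1$. The process is stationary, and we extend it to negative times when convenient.

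We encode labels by vectors $u_1,\dots,u_K\in\mathbb R^{K-1}$ with $\langle u_k,u_l\rangle=K1_{k=l}-1$. They satisfy $\sum_ku_k=0$ and $\frac1K\sum_ku_ku_k^\top=\mathrm{Id}$. The memberships at time $t$ form an $n\times(K-1)$ matrix $\sigma_t$ with rows $\sigma_{t,i}$, and
$$\mathbb P(A_{t,ij}=1\mid\sigma_t)=p\,(1+\gamma\langle\sigma_{t,i},\sigma_{t,j}\rangle),\quad p=\alpha_n\frac{1+(K-1)\tau_n}{K},\quad \gamma=\frac{1-\tau_n}{1+(K-1)\tau_n}.\tag{2}$$

The correlation time is $\ell=1/\log(1/\eta)\asymp1/\varepsilon_n$. Over this time a node collects of order $D=n\alpha_n/\varepsilon_n$ edges. We assume throughout that
$$\alpha_n\le\frac12,\qquad \frac1n\le\varepsilon_n\to0,\qquad \frac{D}{\log n}\to\infty,\qquad \frac{np\gamma^2}{(1-p)(1-\eta^2)}\to\theta\in(0,\infty).\tag{3}$$
Snapshots may thus have vanishing, bounded or growing degree. For comparison, at bounded degree the hypothesis of [16] reads $D\gtrsim\log^2n$. We set $\kappa^2=1/D+1/n$, so that $\gamma=O(\kappa)$ and $\kappa^2\log n\to0$.

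**Goal and error measure.** As in [16], the goal at time $t$ is to estimate $\sigma_t$. The *advantage* $\mathrm{adv}(\hat\sigma,\sigma)$ is the proportion of correctly labelled nodes, maximized over permutations of the labels, minus $1/K$. An algorithm *detects from time $t_n$* if, for some constant $a>0$,
$$\inf_{t\ge t_n}\mathbb P\big(\mathrm{adv}(\hat\sigma_t,\sigma_t)\ge a\big)\to1.$$

**Streaming algorithms.** An algorithm with $S$ bits has a state $M_t\in\{0,1\}^S$, with $M_0$ fixed, and computes
$$M_t=f_t(M_{t-1},A_t),\qquad \hat\sigma_t=g_t(M_t).$$
The maps $f_t,g_t$ are arbitrary. They may depend on $t$, on the parameters and on an independent random seed, none of which counts as memory. The relevant scale is
$$S^\star=nD\log(1+n/D).\tag{4}$$
For $D\le n$, this is the order of the number of bits needed to write the sum of $\ell$ snapshots. We always have $S^\star/(n\log n)\to\infty$. For instance, $\alpha_n=\varepsilon_n=1/n$ gives $S^\star\asymp n^2$.

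**Scores and blocks.** For a pair $e=\{i,j\}$, let $\omega_{t,e}=\langle\sigma_{t,i},\sigma_{t,j}\rangle$ and $Y_{t,e}=\gamma(A_{t,e}-p)/(1-p)$. We view $Y_t$ as a symmetric matrix with zero diagonal. The likelihood ratio of $A_{t,e}$ with respect to $\mathrm{Ber}(p)$ is $1+Y_{t,e}\omega_{t,e}$. With $\zeta=p\gamma^2/(1-p)$,
$$|Y_{t,e}|\le\gamma,\qquad \mathbb E[Y_{t,e}\mid\sigma_t]=\zeta\omega_{t,e},\qquad \mathrm{Var}(Y_{t,e}\mid\sigma_t)=(1+o(1))\zeta,\qquad n\zeta\ell\to2\theta.\tag{5}$$
Given a constant $s\in(0,1)$, a *block* consists of $r=\lceil s/(n\zeta)\rceil$ consecutive snapshots. Its score is $G=\sum_tY_t$, summed over the block. We have
$$s_n:=nr\zeta\to s,\qquad \rho:=\eta^r\to e^{-s/(2\theta)}.\tag{6}$$

## 3 From clustering to a potential function

A law on $\{u_1,\dots,u_K\}$ with mean $v$ gives mass $(1+\langle u_k,v\rangle)/K$ to $u_k$. Its $\chi^2$ divergence from the uniform law is therefore $|v|^2$, and its second moment matrix is $\mathrm{Id}+O(|v|)$. By Pinsker's inequality, two such laws $\nu,\mu$ with means $m,v$ satisfy
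$$|m-v|^2\le2K\,\mathrm{KL}(\nu\|\mu).\tag{7}$$

Now let $\mu$ be a law on $\{u_1,\dots,u_K\}^n$ with mean $v$. Let $\mu^\otimes$ be the product of its marginals $\mu_i$, and let $\mathrm{TC}(\mu)=\mathrm{KL}(\mu\|\mu^\otimes)$ be its total correlation. For constants $\Lambda\ge2K$ and $\delta\in(0,1)$, define
$$\Psi(\mu)=\|v\|^2+\Lambda\,\mathrm{TC}(\mu),\qquad \psi_\mu(\sigma)=2\langle\sigma,v\rangle-\|v\|^2+\Lambda\log\frac{\mu(\sigma)}{\mu^\otimes(\sigma)}.\tag{8}$$
The first term of $\Psi$ measures what is known about individual nodes. The second accounts for everything else, such as parities of many labels. We call $\mu$ *safe* if
$$\Psi(\nu)\le\delta n+\Lambda\,\mathrm{KL}(\nu\|\mu)\quad\text{for every law }\nu .$$
We denote the uniform law by $\pi$.

**Lemma 1.**

1. *For every $\mu$, $\mathrm{KL}(\mu\|\pi)\le\Psi(\mu)=\mathbb E_\mu\psi_\mu$.*
2. *If $\nu\ll\mu$, then $\Psi(\nu)\le\mathbb E_\nu\psi_\mu+\Lambda\,\mathrm{KL}(\nu\|\mu)$. In particular $\pi$ is safe.*
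3. *If $\mu$ is safe and $a\ge\sqrt\delta$, then $\mu(\mathrm{adv}(\hat\sigma,\cdot)\ge a)\le K!\,e^{-a^2n/\Lambda}$ for every fixed $\hat\sigma$.*

*Proof.* The first point follows from $\mathrm{KL}(\mu\|\pi)=\mathrm{TC}(\mu)+\sum_i\mathrm{KL}(\mu_i\|\pi_i)$ and $\mathrm{KL}\le\chi^2$. If $\nu$ has mean $m$, the right side of the second point equals
$$\Psi(\nu)-\|m-v\|^2+\Lambda\sum_i\mathrm{KL}(\nu_i\|\mu_i),$$
and (7) applies. Also $\psi_\pi=0$.

For the third point, the event $\mathcal B$ in question has $\pi(\mathcal B)\le K!e^{-2a^2n}$ by Hoeffding's inequality. With $\nu=\mu(\cdot\mid\mathcal B)$,
$$2a^2n-\log K!\le\mathrm{KL}(\nu\|\pi)\le\Psi(\nu)\le\delta n+\Lambda\log(1/\mu(\mathcal B)).\qquad\square$$

In the other direction, detection only requires one vector correlated with the labels. The next lemma is proved in Appendix A.1.

**Lemma 2.** *For each $q_0>0$ there are $a>0$ and a randomized rounding rule with the following property. If $\|x\|=1$ and $|\sigma^\top x|\ge q_0\sqrt n$, the rounding of $x$ has advantage at least $a$ with high probability.*

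Such a vector remains useful for $O(\ell)$ steps. Indeed, if the unit vector $x$ is determined at time $t$, independence of the nodes gives
$$\mathbb E\,\big|\sigma_{t+k}^\top x-\eta^k\sigma_t^\top x\big|^2\le K.\tag{9}$$

Table 1 summarizes the results of the next two sections.

| Method | Memory | Regime | Snapshots |
|---|---|---|---|
| Power method (Prop. 1) | $O(n\log n)$ | $\theta>1$ | $O(\ell\log n)$ suffice |
| Any algorithm (Thm. 1) | $o(S^\star)$ | $\theta<1$ | $e^{\Omega(n)}$ needed |
| Guess and check (Thm. 2) | $O(n\log n)$ | $\theta<1$, $K$ large | $e^n$ suffice |
| Uniform window (Cor. 1) | $O(S^\star)$ if $D\le n$ | $\theta>0.78$ | $O(\ell)$ suffice |
| Best smoothing (Thm. 3) | unrestricted | $\theta>2/3$ | |
| Conjectured in [12] | unrestricted | $\theta>1/2$ | |

*Table 1: Memory and time for detection. The last line is the formula of [12] as $\eta\to1$.*

## 4 Detection with a small memory

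### 4.1 Above the threshold

We use the block power method [17], a variant of Oja's rule [19]. It starts from a Gaussian vector $x$ and, after each block, replaces $x$ by $(\mathrm{Id}+G)x$ and normalizes. The product $Gx$ is accumulated as the edges arrive, so that no edge is stored.

**Proposition 1.** *If $\theta>1$, a polynomial-time algorithm with $O(n\log n)$ bits detects from time $O(\ell\log n)$.*

The proof is in Appendix A.3. While the squared correlation is small, a block multiplies it by about $1+s$, and the drift multiplies it by $e^{-s/\theta}$.

### 4.2 Below the threshold

The central result of this paper is that no other use of a small memory does better, even over an exponentially long time.

**Theorem 1.** *Let $K\ge2$ and $\theta<1$. For every $a>0$ there is $c=c(K,\theta,a)>0$ such that, for $n$ large enough, every algorithm with at most $cS^\star$ bits satisfies*
$$\mathbb P\Big(\exists\,t\le e^{cn}:\ \mathrm{adv}(\hat\sigma_t,\sigma_t)\ge a\Big)\le e^{-cn}.$$

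By a union bound, the probability stays below $e^{-cn/2}$ if the algorithm also receives $cn/2$ bits of arbitrary advice about the labels. On the other hand, the restriction on $t$ cannot be removed.

**Theorem 2.** *For every $\theta\in(0,1)$ there is $K_0$ such that, for $K\ge K_0$, an algorithm with $O(n\log n)$ bits and polynomial time per snapshot detects from time $e^n$.*

The proof is in Appendix A.4. Thus, for many communities and a memory between $Cn\log n$ and $o(S^\star)$, the detection time is $e^{\Theta(n)}$. The algorithm of Theorem 2 keeps track of a community once it has found one. For this reason, Theorem 1 cannot follow from an inequality stating that the information in memory always decays. One has to show that the uninformative state is metastable, whatever the algorithm.

## 5 Detection with the smoothed adjacency matrix

Let $\beta:[0,\infty)\to[0,\infty)$ be bounded and piecewise continuous, with exponential decay and $\|\beta\|_2>0$. Let $x_t$ be a leading unit eigenvector of $\sum_{k\ge0}\beta(k/\ell)Y_{t-k}$. This matrix is a multiple of the centered smoothed adjacency matrix. Define
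$$\lambda(\beta)=\max\Big\{\int_0^\infty\beta f^2:\ \frac12\int_{\mathbb R}(f^2+f'^2)=1\Big\},\qquad \theta(\beta)=\frac{\|\beta\|_2^2}{2\lambda(\beta)^2}.\tag{10}$$
Up to sign, the maximizer $f_\beta$ is unique and strictly positive.

**Theorem 3.** *In probability,*
$$\frac1n|\sigma_t^\top x_t|^2\longrightarrow\Big(1-\frac{\theta(\beta)}{\theta}\Big)_+f_\beta(0)^2 .$$
*Moreover $\inf_\beta\theta(\beta)=2/3$, and this value is approached by $\beta(u)=\cosh^{-2}(u-L)$ as $L\to\infty$. The uniform profile $1_{[0,2]}$ has $\theta(\beta)<0.78$, and the exponential profile $e^{-u/2}$ has $\theta(\beta)<0.87$.*

**Corollary 1.** *If $\theta>0.78$ and $D\le n$, an algorithm with $O(S^\star)$ bits detects from time $O(\ell)$.*

Both are proved in Appendix A.5. For $0.78<\theta<1$, dividing the memory by a constant therefore raises the time needed to reach a given advantage from $O(\ell)$ to $e^{\Omega(n)}$. In this range, the storage cost noticed in [16] is unavoidable.

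## 6 Proofs

This section proves Theorem 1. We show that $\Psi$ contracts on average over a block, even after conditioning on an exponentially unlikely event. This robustness then turns a bound on averages into an exponential bound. Similar conditioning is used for strong converses in information theory [25]. Discarding the rare histories on which the posterior becomes informative is inspired by Raz [22], and the decomposition into nearly product pieces is in the spirit of Austin [1].

### 6.1 Preliminaries

Constants $C$ and $O(\cdot)$ depend only on $K$ and $\theta$. The constant $s$ is small, and $n$ is large given $s$, so that terms $o(n)$ are absorbed in $Cs^2n$. All estimates are uniform in the algorithm and in the laws considered.

Consider a block with snapshots numbered $1,\dots,r$. Write $\sigma=\sigma_0$, $\sigma'=\sigma_r$ and $\omega_e=\omega_{0,e}$. In this section, $\sigma_i$ denotes row $i$ of $\sigma$. Let $X_e\in\{0,1\}^r$ be the history of the pair $e$, and let $X=(X_e)_e$. Let $\mathsf T$ be the transition kernel from $\sigma$ to $\sigma'$, and $P_\sigma$ the law of $(X,\sigma')$ given $\sigma$. Under the null law $\mathbb P_0$, all edges are independent $\mathrm{Ber}(p)$.

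Let $J_e$ be $G_e1_{|G_e|\le\kappa/s}$ minus its $\mathbb P_0$-mean. Since $\mathbb E_0G_e^4\le3(r\zeta)^2+r\zeta\gamma^2\le Cs\kappa^2/n$,
$$|J_e|\le b:=2\kappa/s,\qquad \mathbb E_0(G_e-J_e)^2\le Cs^3/n,\qquad \bar s:=n\mathbb E_0J_e^2=s+O(s^2).\tag{11}$$
We compare $P_\sigma$ with a *frozen* law $Q_\sigma$. Under $Q_\sigma$, the $X_e$ are independent with densities $1+J_e\omega_e$ with respect to $\mathbb P_0$, and $\sigma'\sim\mathsf T(\sigma,\cdot)$ is independent of $X$.

Let $\sigma$ have any law $\mu$. Let $\tilde{\mathbb P}$ be the law $\mu\otimes P$ of $(\sigma,X,\sigma')$, conditioned on any event of probability at least $e^{-s^2n}$. Denote its first marginal by $\tilde\mu$, and write $\mathbb E_Q$ for expectation under $\tilde\mu\otimes Q$. The following estimates are proved in Appendix A.2.

**Lemma 3.**

(a) $\Delta:=\mathrm{KL}(\tilde{\mathbb P}\,\|\,\tilde\mu\otimes Q)\le Cs^2n$.

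(b) *If $F(\sigma,J)$ is $L$-Lipschitz in each $J_e$, then $\tilde{\mathbb E}F\le\mathbb E_QF+CLs^{3/2}n$.*

(c) *If $F(\sigma,X,\sigma')$ changes by at most $L$ when one row of $\sigma'$ changes, then*
$$\tilde{\mathbb E}F\le\tilde{\mathbb E}\sum_{\sigma''}\mathsf T(\sigma,\sigma'')F(\sigma,X,\sigma'')+CLs^{3/2}n.$$

(d) *Every random $z\in\mathbb R^{n\times(K-1)}$ with $|z_i|\le2\sqrt K$ satisfies $\tilde{\mathbb E}\langle z,Jz\rangle\le C\sqrt s\,\tilde{\mathbb E}\|z\|^2+Cs^{3/2}n$.*

(e) $\tilde{\mathbb E}\sup_{x,y\in[-1,1]^n}\big|\sum_{i\ne j}(J_{ij}^2-\bar s/n)x_iy_j\big|=o(n)$. *In particular $\tilde{\mathbb E}\sum_eJ_e^2\le Cn$ and $\tilde{\mathbb E}\sum_e|J_e|^3=o(n)$.*

In Sections 6.2 and 6.3, informations and conditional laws refer to $\tilde{\mathbb P}$.

### 6.2 What a small memory retains from a block

The next theorem is the only place where the memory constraint is used. Its right side has the form of the Thouless–Anderson–Palmer energy [24]. The negative Onsager term arises from the information lost by forgetting the edges.

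**Theorem 4.** *Let $M=f(X)$ have at most $s^8S^\star$ bits. There is a function $V$ of $(\sigma,X)$ which determines $M$ and such that $m=\tilde{\mathbb E}[\sigma\mid V]$ satisfies*
$$I(\sigma;V)\le\tilde{\mathbb E}\Big[\frac12\langle m,Jm\rangle-\frac s2\|m\|^2+\frac{Cs}{\sqrt n}\|m\|^3\Big]+Cs^2n.\tag{12}$$

*Proof.* **Step 1: definition of $V$.** We use the pinning argument of [18, 21]. For any ordering $i_1,\dots,i_n$ of the nodes, the chain rule gives
$$\sum_{0\le k<s^2n}I(\sigma_{i_n};\sigma_{i_{k+1}}\mid X,\sigma_{i_1},\dots,\sigma_{i_k})\le\log K.$$
Averaging over orderings yields a deterministic set $U$, with $|U|\le s^2n$, such that
$$\sum_{i\neq j}I(\sigma_i;\sigma_j\mid X,\sigma_U)\le Cn/s^2.$$
Let $\mathcal G$ be generated by $(X,\sigma_U)$. For $e=\{i,j\}$, let $d_e$ be $1/n$ plus the total variation distance between the law of $(\sigma_i,\sigma_j)$ given $\mathcal G$ and the product of its marginals. By Pinsker's inequality,
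$$\tilde{\mathbb E}\sum_ed_e^2\le Cn/s^2.\tag{13}$$

Let $V$ consist of $M$, of $\sigma_U$, and of the $nK$ numbers $\tilde{\mathbb P}(\sigma_i=u_k\mid\mathcal G)$ rounded down to multiples of $1/n$. It is $\mathcal G$-measurable. Its range $\mathcal V$ satisfies
$$\log|\mathcal V|\le s^8S^\star+Cn\log n\le2s^8S^\star.$$
Set
$$\Sigma_i=\tilde{\mathbb E}[\sigma_i\sigma_i^\top\mid V],\qquad\Gamma_i=\Sigma_i-m_im_i^\top,\qquad\phi_e=\langle\sigma_i-m_i,\sigma_j-m_j\rangle.$$
The marginals given $V$ and given $\mathcal G$ differ by $O(1/n)$. Hence
$$\begin{aligned}
\tilde{\mathbb E}[\phi_e\mid\mathcal G]&=O(d_e),&\quad\tilde{\mathbb E}[\omega_e-\phi_e\mid\mathcal G]&=\langle m_i,m_j\rangle+O(1/n),\\
\tilde{\mathbb E}[\phi_e^2\mid\mathcal G]&=\langle\Gamma_i,\Gamma_j\rangle+O(d_e),&\quad\tilde{\mathbb E}[\omega_e^2\mid\mathcal G]&=\langle\Sigma_i,\Sigma_j\rangle+O(d_e).
\end{aligned}\tag{14}$$

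**Step 2: the information in the block.** The relative entropy of the law of $(\sigma,X)$ with respect to $\tilde\mu\otimes\mathbb P_0$ is at most $\Delta+\tilde{\mathbb E}\sum_e\log(1+J_e\omega_e)$. Therefore
$$I(\sigma;X)+\mathrm{KL}(\tilde{\mathbb P}_X\|\mathbb P_0)\le\tilde{\mathbb E}\sum_e\Big(J_e\omega_e-\frac12J_e^2\omega_e^2\Big)+Cs^2n.\tag{15}$$
By Lemma 3(b) applied to $\sum_eJ_e\omega_e$, the right side is at most $Cn$.

**Step 3: the information that is lost.** Order the pairs, and let $\mathcal F_e\subset\mathcal G$ be generated by $V$ and $(X_{e'})_{e'<e}$. Put
$$c_e=\tilde{\mathbb E}[\phi_e\mid\mathcal F_e],\qquad w_e=\tilde{\mathbb E}[\phi_e^2\mid\mathcal F_e].$$
Apply (1) to the laws of $\sigma$ given $(\mathcal F_e,X_e)$ and given $\mathcal F_e$, with the function $\sigma\mapsto J_e\phi_e$ and $J_e$ held fixed. The logarithmic term is at most $J_ec_e+\frac12J_e^2w_e+C|J_e|^3$. The chain rule then gives
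$$I(\sigma;X\mid V)\ge\tilde{\mathbb E}\sum_e\Big(J_e\phi_e-J_ec_e-\frac12J_e^2w_e\Big)-o(n).\tag{16}$$

**Step 4: the memory cannot predict the edges.** We claim that
$$\tilde{\mathbb E}\sum_eJ_ec_e\le Cs^2n.\tag{17}$$
By (13), (14) and Jensen's inequality, $\tilde{\mathbb E}\sum_ec_e^2\le Cn/s^2$. Define
$$\hat c_e=c_e1_{|c_e|\le b/s^4},\qquad y=nb^2=\frac4{s^2}\Big(1+\frac nD\Big),\qquad \xi=\frac{s^4\log y}{2b^2}.$$
Then $|J_e(c_e-\hat c_e)|\le s^4c_e^2$. For a constant $\hat c$ with $|\hat c|\le b/s^4$, we have $|\xi J_e\hat c|\le\frac12\log y$, and so
$$\log\mathbb E_0e^{\xi J_e\hat c}\le\frac{\xi^2\hat c^2\bar s}{2n}\sqrt y\le\xi s^4\hat c^2 .$$

Fix a value of $V$. Each $\hat c_e$ is then a function of the earlier $X_{e'}$, which we set to zero where it is undefined. Integrating the pairs one at a time shows that
$$\exp\Big(\xi\sum_e(J_e\hat c_e-s^4\hat c_e^2)\Big)$$
has $\mathbb P_0$-mean at most $1$. Its maximum over the values of $V$ has mean at most $|\mathcal V|$. By (1) and Step 2,
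$$\tilde{\mathbb E}\sum_e(J_e\hat c_e-s^4\hat c_e^2)\le\frac{Cn+\log|\mathcal V|}{\xi}\le\frac{3s^8S^\star}{\xi}.$$
With $u=n/D$, the inequality $u\ge\log(1+u)$ gives
$$\xi=\frac{s^6\log y}{8\kappa^2}\ge\frac{s^6}8\,D\,\frac{u\,(1+\log(1+u))}{1+u}\ge\frac{s^6S^\star}{8n}.$$
Thus $\tilde{\mathbb E}\sum_eJ_ec_e\le24s^2n+2s^4\,\tilde{\mathbb E}\sum_ec_e^2$, which proves (17).

**Step 5: conclusion.** We have
$$I(\sigma;V)+I(\sigma;X\mid V)=I(\sigma;X,\sigma_U)\le I(\sigma;X)+s^2n\log K.$$
We insert (15), (16) and (17), and then use (14). The error terms are $o(n)$. Indeed $\sum_e|J_e|/n\le bn$, and
$$\tilde{\mathbb E}\sum_eJ_e^2d_e\le b\,\Big(\tilde{\mathbb E}\sum_eJ_e^2\Big)^{1/2}\Big(\tilde{\mathbb E}\sum_ed_e^2\Big)^{1/2}=o(n).$$
The same bound holds with $\tilde{\mathbb E}[d_e\mid\mathcal F_e]$ in place of $d_e$. We obtain
$$I(\sigma;V)\le\tilde{\mathbb E}\Big[\frac12\langle m,Jm\rangle-\frac12\sum_eJ_e^2\big(\langle\Sigma_i,\Sigma_j\rangle-\langle\Gamma_i,\Gamma_j\rangle\big)\Big]+Cs^2n.$$
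Let $\Sigma=\frac1n\sum_i\Sigma_i$ and $R=m^\top m/n$. By Lemma 3(e), the subtracted term may be replaced by $\frac{\bar sn}4(2\langle\Sigma,R\rangle-\|R\|^2)$. Finally,
$$\|\Sigma-\mathrm{Id}\|\le C\|m\|/\sqrt n,\qquad\|R\|\le\mathrm{tr}R=\|m\|^2/n\le K,$$
which gives (12). $\square$

### 6.3 Contraction of the potential

Let $v$ be the mean of $\tilde\mu$. Let $\nu$ and $\nu'$ be the laws of $\sigma$ and $\sigma'$ given $V$.

#### 6.3.1 Effect of the observations

**Lemma 4.** *Assume $\Lambda\ge C$, $\Lambda^2\sqrt s\le1$ and $\Psi(\tilde\mu)\le2\delta n$. With $\mathcal E=(s\delta^{3/2}+s^{3/2})n$,*
$$\tilde{\mathbb E}\Psi(\nu)\le\Psi(\tilde\mu)+(1+C/\Lambda)\,s\|v\|^2+C\Lambda\mathcal E .$$

*Proof.* Put $z=m-v$ and $h=Jv$. Then $\tilde{\mathbb E}\|m\|^2=\|v\|^2+\tilde{\mathbb E}\|z\|^2$. Computing $\tilde{\mathbb E}\,\mathrm{KL}(\nu\|\tilde\mu^\otimes)$ in two ways gives
$$\tilde{\mathbb E}\Psi(\nu)-\Psi(\tilde\mu)=\tilde{\mathbb E}\|z\|^2+\Lambda\Big(I(\sigma;V)-\tilde{\mathbb E}\sum_i\mathrm{KL}(\nu_i\|\tilde\mu_i)\Big).\tag{18}$$

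We first bound the mutual information. Under $\pi$, the entries of $\sigma^\top v$ are sub-Gaussian with variance proxy $C\|v\|^2$. By (1) and Lemma 1,
$$\tilde{\mathbb E}\|\sigma^\top v\|^2\le C\|v\|^2(\Psi(\tilde\mu)+1).$$
Since $\mathbb E_Q[J_e\mid\sigma]=\bar s\omega_e/n$, Lemma 3(b) yields $\tilde{\mathbb E}\langle v,Jv\rangle\le C\mathcal E$. We also have $\|m\|^3/\sqrt n\le C(\delta^{3/2}n+\|z\|^2)$. Expanding $m=v+z$ in (12) and using Lemma 3(d),
$$I(\sigma;V)\le\tilde{\mathbb E}\langle z,h\rangle-\frac s2\|v\|^2+C\sqrt s\,\tilde{\mathbb E}\|z\|^2+C\mathcal E.\tag{19}$$

Next, let $\varphi_i(x)=\log\mathbb E_{\tilde\mu_i}e^{\langle x,\sigma_i-v_i\rangle}$ and $g_i=\nabla\varphi_i(h_i)$. The exponential tilt of $\tilde\mu_i$ by $h_i$ has mean $v_i+g_i$. Applying (7) to $\nu_i$ and this tilt,
$$\mathrm{KL}(\nu_i\|\tilde\mu_i)\ge\langle z_i,h_i\rangle-\varphi_i(h_i)+\frac{|z_i-g_i|^2}{2K}.\tag{20}$$
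The Hessian of $\varphi_i$ at $x$ is the covariance of a tilted law. Its spectral norm is thus at most $\min(C,\,1+C|v_i|+C|x|)$. Hence both $2\varphi_i(x)$ and $|\nabla\varphi_i(x)|^2$ are $C$-Lipschitz, and both are at most $(1+C|v_i|)|x|^2+C|x|^3$.

Under $Q_\sigma$, the vector $h_i=\sum_jJ_{ij}v_j$ is a sum of independent terms of size $O(b)$, and its mean is $O(s)$. Therefore
$$\mathbb E_Q|h_i|^2\le s\|v\|^2/n+Cs^2,\qquad \mathbb E_Q|h_i|^4\le Cs^2.$$
Using $\sum_i|v_i|\le\sqrt{2\delta}\,n$ and Lemma 3(b), we get
$$\tilde{\mathbb E}\sum_i2\varphi_i(h_i)\le s\|v\|^2+C\mathcal E,\qquad\tilde{\mathbb E}\|g\|^2\le s\|v\|^2+C\mathcal E.\tag{21}$$

When (19), (20) and (21) are inserted in (18), the terms $\langle z,h\rangle$ cancel, and so do the terms $\frac s2\|v\|^2$. What remains is
$$\tilde{\mathbb E}\Psi(\nu)-\Psi(\tilde\mu)\le\tilde{\mathbb E}\Big[(1+C\Lambda\sqrt s)\|z\|^2-\frac\Lambda{2K}\|z-g\|^2\Big]+C\Lambda\mathcal E.$$
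Since $\Lambda\sqrt s\le1/\Lambda$, the maximum of the bracket over $z$ is at most $(1+C/\Lambda)\|g\|^2$. We conclude with (21). $\square$

#### 6.3.2 Effect of the drift

**Lemma 5.** *We have*
$$\tilde{\mathbb E}\Psi(\nu')\le\rho\,\tilde{\mathbb E}\Psi(\nu)-\rho(1-\rho)\|v\|^2+C\Lambda s^{3/2}\log(1/s)\,n.$$

*Proof.* Let $N$ be the set of nodes that $\mathsf T$ does not refresh. By joint convexity, $\mathrm{TC}(\nu\mathsf T)\le\mathbb E_N\mathrm{TC}(\nu_N)$. The chain rule gives
$$\mathrm{TC}(\nu_N)\le\sum_{i\in N}I_\nu(\sigma_i;\sigma_1,\dots,\sigma_{i-1}),$$
so that $\mathrm{TC}(\nu\mathsf T)\le\rho\,\mathrm{TC}(\nu)$. As $\nu\mathsf T$ has mean $\rho m$,
$$\Psi(\nu\mathsf T)\le\rho\Psi(\nu)-\rho(1-\rho)\|m\|^2,$$
and we recall that $\tilde{\mathbb E}\|m\|^2\ge\|v\|^2$.

It remains to compare $\nu'$ with $\nu\mathsf T$. Since $V$ is a function of $(\sigma,X)$, the chain rule and convexity give $\tilde{\mathbb E}\,\mathrm{KL}(\nu'\|\nu\mathsf T)\le\Delta$. All one-node transition probabilities are at least $(1-\rho)/K$, so changing one row changes $\psi_{\nu\mathsf T}$ by at most $C\Lambda\log(1/s)$. By Lemma 1 and Lemma 3(a), (c),
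$$\tilde{\mathbb E}\Psi(\nu')\le\tilde{\mathbb E}\psi_{\nu\mathsf T}(\sigma')+\Lambda\Delta\le\tilde{\mathbb E}\Psi(\nu\mathsf T)+C\Lambda s^{3/2}\log(1/s)\,n.\qquad\square$$

#### 6.3.3 Choice of the constants

Let $\chi=\frac12(1/\theta-1)$, which is positive because $\theta<1$. By (6), $\rho=1-s/(2\theta)+O(s^2)$. When Lemmas 4 and 5 are combined, $\Lambda\mathrm{TC}(\tilde\mu)$ is multiplied by $\rho$, and $\|v\|^2$ is multiplied by
$$\rho(\rho+s+Cs/\Lambda)=1-s(2\chi-C/\Lambda)+O(s^2).$$
We fix $\Lambda$ large enough that both factors are at most $1-\chi s+O(s^2)$. Under the assumptions of Lemma 4,
$$\tilde{\mathbb E}\Psi(\nu')\le(1-\chi s)\Psi(\tilde\mu)+C\Lambda s\big(\delta^{3/2}+\sqrt s\log(1/s)\big)n.$$
We next fix $\delta\le a^2$ such that $C\Lambda\sqrt\delta\le\chi/4$, and we choose $s$ last.

If $\mu$ is safe, then $\tilde\mu\le e^{s^2n}\mu$ gives $\Psi(\tilde\mu)\le(\delta+\Lambda s^2)n$. For $s$ small enough, the assumptions of Lemma 4 hold, and
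$$\tilde{\mathbb E}\Psi(\nu')\le(1-\chi s/2)\,\delta n.\tag{22}$$

### 6.4 Exponential horizon: proof of Theorem 1

**Lemma 6.** *Let $\mu$ be safe and let $f(X)$ have at most $s^8S^\star$ bits. Under $\mu\otimes P$, there are disjoint events of total probability at least $1-e^{-s^2n}$ such that, on each of them, $f(X)$ is constant and the conditional law of $\sigma'$ is safe.*

*Proof.* We show that every event $\mathcal R$ of probability at least $e^{-s^2n}$ contains such an event of positive probability. The space is finite, so removing these events one after the other proves the lemma.

Let $\tilde{\mathbb P}$ be the law conditioned on $\mathcal R$. By (22), some value $\mathsf v$ of $V$ has $\Psi(\nu')\le(1-\chi s/2)\delta n$. For this value, set
$$L=(1-\chi s/4)\delta n,\qquad\mathcal A=\{\psi_{\nu'}\le L\}.$$
We have $\psi_{\nu'}\ge-Cn+\Lambda\log\nu'$. Moreover $\mathbb E_{\nu'}(\log\nu')^2\le Cn^2$, as for any law on $K^n$ points. By the Cauchy–Schwarz inequality,
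$$\chi s\delta n/4\le\mathbb E_{\nu'}(L-\psi_{\nu'})_+\le C\Lambda n\sqrt{\nu'(\mathcal A)}.$$
So $\nu'(\mathcal A)$ is bounded below independently of $n$.

Let $\nu''=\nu'(\cdot\mid\mathcal A)$. By Lemma 1, every $\mu'\ll\nu''$ satisfies
$$\Psi(\mu')\le L+\Lambda\log\frac1{\nu'(\mathcal A)}+\Lambda\,\mathrm{KL}(\mu'\|\nu'')\le\delta n+\Lambda\,\mathrm{KL}(\mu'\|\nu'').$$
Thus $\nu''$ is safe, and $\mathcal R\cap\{V=\mathsf v,\ \sigma'\in\mathcal A\}$ is the desired event. $\square$

Fix the random seed and a time $t$. Cut time into blocks so that the last one ends at $t$. If needed, we complete the first block with earlier snapshots, which the algorithm ignores. The law of the labels before the first block is $\pi$, which is safe.

Call *cell* an event of the history up to the end of a block, on which the memory is constant and the law of the current labels is safe. Conditionally on a cell, the next block has a law $\mu\otimes P$ with $\mu$ safe, by the Markov property. The next memory state is then a function of $X$ alone. Lemma 6 splits the cell into new cells, losing a fraction at most $e^{-s^2n}$ of its probability.

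The cells at time $t$ therefore cover probability at least $1-te^{-s^2n}$. The output is constant on each of them, so Lemma 1 gives
$$\mathbb P(\mathrm{adv}(\hat\sigma_t,\sigma_t)\ge a)\le te^{-s^2n}+K!\,e^{-a^2n/\Lambda}.$$
A union bound over $t$ proves Theorem 1 with $c=\min\big(s^8,\,s^2/4,\,a^2/(3\Lambda)\big)$. $\square$

## 7 Conclusion and outlooks

Smoothness in time compensates for sparsity, but part of this gain is only available to methods that store the recent network. Without that memory, fast detection stops exactly at $\theta=1$, and waiting does not help until the number of snapshots is exponential. With many communities, this gives an unconditional instance of the exponential hard phase predicted for block models.

Our lower bound says nothing about algorithms with unrestricted memory, so it does not settle the hardness conjectures of [7, 12]. Our results also do not cover bounded $D$ or constant $\varepsilon_n$. It would be interesting to find the smallest $K$ for which exponentially many snapshots help below $\theta=1$, and to compute the threshold for a memory $CS^\star$ as a function of $C$.

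## Appendix A Proofs

We use the following consequence of [4, Theorem 2.6 and (2.4)].

**Norm bound.** *Let $W$ be symmetric, with independent centered entries of variance at most $(1+o(1))/n$, uniformly bounded by $o(1/\sqrt{\log n})$. Then $\|W\|_{\rm op}\le2+o(1)$ with high probability.*

### A.1 Proof of Lemma 2

Let $L=2\sqrt K/q_0$, and let $y_i$ be $\sqrt n\,x_i/L$ clipped to $[-1,1]$. Then $\sum_i|\sqrt n\,x_i-Ly_i|\le n/L$, so $|\sigma^\top y|\ge q_0n/(2L)$.

Write $\sigma^\top y=\sum_kS_ku_k$, where $S_k$ is the sum of the $y_i$ over community $k$. Since $\sum_ku_k=0$, there are $k,l$ with $S_k-S_l\ge c_Kq_0^2n$ for some $c_K>0$.

Independently for each $i$, output label $1$ with probability $(1+y_i)/K$, label $2$ with probability $(1-y_i)/K$, and each other label with probability $1/K$. Matching $1$ with $k$ and $2$ with $l$ gives $n/K+(S_k-S_l)/K$ correct labels on average. Hoeffding's inequality concludes. $\square$

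### A.2 Proof of Lemma 3

**(a)** Condition on all the labels in the block. The true density of $X_e$ is $L_e=\prod_t(1+Y_{t,e}\omega_{t,e})$, and
$$L_e-(1+J_e\omega_e)=\Big(L_e-1-\sum_tY_{t,e}\omega_{t,e}\Big)+\sum_tY_{t,e}(\omega_{t,e}-\omega_e)+(G_e-J_e)\omega_e .$$
Under $\mathbb P_0$, these three terms have second moments $O(n^{-2})$, $O(s/n)$ and $O(s^3/n)$. The second term vanishes unless an endpoint of $e$ is refreshed.

Since $1+J_e\omega_e\ge1/2$, the $\chi^2$ divergences of the pairs sum to at most $C(s^3n+sZ)$, where $Z\sim\mathrm{Bin}(n,1-\rho)$ counts the refreshed nodes. By tensorization and data processing,
$$\mathbb E_{P_\sigma}\frac{dP_\sigma}{dQ_\sigma}\le\mathbb E\,e^{C(s^3n+sZ)}\le e^{Cs^2n}.$$
Moreover $\mathrm{KL}(\tilde{\mathbb P}\|\tilde\mu\otimes P)\le\mathrm{KL}(\tilde{\mathbb P}\|\mu\otimes P)\le s^2n$. By (1),
$$\Delta=\mathrm{KL}(\tilde{\mathbb P}\|\tilde\mu\otimes P)+\tilde{\mathbb E}\log\frac{dP_\sigma}{dQ_\sigma}\le2s^2n+Cs^2n.$$

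**(b)** Under $Q_\sigma$, reveal the $J_e$ one at a time. The martingale differences of $F$ are bounded by $2Lb\le L$ and have conditional variance at most $CL^2s/n$. Hence $\mathrm{Var}(F\mid\sigma)\le CL^2sn$, and
$$\log\mathbb E_Q\exp\Big(\frac{\sqrt s}L\big(F-\mathbb E_Q[F\mid\sigma]\big)\Big)\le Cs^2n.$$
We conclude by (1) and (a).

**(c)** The proof is the same, revealing the rows of $\sigma'$ given $(\sigma,X)$. There are $n$ differences, bounded by $L$, with conditional variance at most $L^2(1-\rho)\le CL^2s$.

**(d)** Under $Q_\sigma$, the mean of $J$ has spectral norm $O(s)$. By the norm bound, $\|J\|_{\rm op}\le C\sqrt s$ with probability at least $1/2$. On this event,
$$F=\sup_z\big\{\langle z,Jz\rangle-C\sqrt s\|z\|^2\big\}=0,$$
where the supremum is over $|z_i|\le2\sqrt K$. The function $F$ is $C$-Lipschitz in each entry, so its conditional variance is $O(n)$. Hence $\mathbb E_QF=O(\sqrt n)$, and (b) applies.

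**(e)** The supremum is attained at sign vectors. For fixed signs and under $Q_\sigma$, the sum has mean $O(bn)$, variance $O(b^2n)$, and independent terms of size $O(b^2)$. Bernstein's inequality and a union bound over $4^n$ choices bound the expected supremum by $O(bn)$. The supremum is $4b$-Lipschitz in each entry, and (b) applies. $\square$

### A.3 Proof of Proposition 1

Since $\theta>1$, we can fix $s$ small enough that
$$g=\frac{e^{-s/(2\theta)}(1+s)}{\sqrt{1+s+2s^2}}>1.$$
Constants may now depend on $s$. We round the normalized iterates to multiples of $n^{-3}$. The iterate and the running sum $\sum_tA_tx$ then take $O(n\log n)$ bits.

**One block.** Let $x$ be a unit vector determined before the block. Put $x'=(\mathrm{Id}+G)x$, $q=\sigma_0^\top x/\sqrt n$ and $q'=\sigma_r^\top x'/\sqrt n$. We claim that
$$\mathbb E|q'-\rho(1+s_n)q|^2\le C/n,\qquad\mathbb P\big(\|x'\|^2>1+s+s^2+C|q|^2\big)=O(\kappa^2).\tag{23}$$

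Write $G=\bar G+W$, where $\bar G=\zeta\sum_t(\sigma_t\sigma_t^\top-(K-1)\mathrm{Id})$ is the mean given the labels. Given the labels, the entries of $W$ are independent and centered, with variance $(s+o(1))/n$ and fourth moment $O(\kappa^2/n)$.

Up to errors of order $n^{-1/2}$ in $L^2$,
$$\sigma_t^\top x/\sqrt n=\eta^tq,\qquad\sigma_r^\top\sigma_t/n=\eta^{r-t}\mathrm{Id},\qquad\sigma_r^\top Wx/\sqrt n=0.$$
The first two quantities are bounded, so the first claim follows. We also get $\|x+\bar Gx\|^2\le1+C|q|^2$, up to an error of mean $O(1/n)$. The cross term $\langle x+\bar Gx,Wx\rangle$ has second moment $O(1/n)$. Finally,
$$\|Wx\|^2=\sum_{i<j}W_{ij}^2(x_i^2+x_j^2)+2\sum_i\sum_{j<k}W_{ij}W_{ik}x_jx_k.$$
Given the labels and $x$, the first sum has mean $s+o(1)$ and variance $O(\kappa^2)$. The second has orthogonal centered terms and variance $O(1/n)$. This proves (23).

**Start.** Let $x_0\sim\mathcal N(0,\mathrm{Id}/n)$ and fix $k_0$. Let $\Phi$ be the product of the first $k_0$ matrices $\mathrm{Id}+G$. Let $y$ and $y'$ be the first columns of $\sigma_0/\sqrt n$ and $\sigma_{k_0r}/\sqrt n$.

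Iterating (23) from $y$ gives $y'^\top\Phi y=(\rho(1+s))^{k_0}+o(1)$ in probability. As $\|y\|\to1$, this is asymptotically a lower bound on $\|\Phi^\top y'\|$. Iterating (23) from $x_0$ gives $\|\Phi x_0\|^2\le(1+s+2s^2)^{k_0}$ with high probability. The same estimates apply to the rounding errors, which stay negligible over these $k_0$ blocks.

Given the labels and the graphs, $\sqrt n\,y'^\top\Phi x_0$ is Gaussian with standard deviation $\|\Phi^\top y'\|$. Let $q_k$ denote $|q|$ for the normalized iterate after $k$ blocks. For every $L>0$, we obtain
$$\limsup_n\mathbb P\big(q_{k_0}<L/\sqrt n\big)\le Lg^{-k_0}.$$

**Growth.** Choose $q_*>0$ with $Cq_*^2\le s^2$, and $1<g_2<g_1<g$. Let $N=\lceil\log n/\log g_2\rceil$. Since $\kappa^2\log n\to0$, the norm estimate in (23) holds for all of the first $2N$ blocks with high probability. The map $q\mapsto q/\sqrt{1+s+s^2+Cq^2}$ is increasing, so on this event
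$$q_{k+1}\ge g_1\min(q_k,q_*)-e_k,\qquad\mathbb Ee_k^2\le C/n.$$
Set $b_j=\min(g_2^jL/\sqrt n,\,q_*)$. If $q_{k_0+j}\ge b_j$ and $e_{k_0+j}\le(g_1-g_2)b_j$, then $q_{k_0+j+1}\ge b_{j+1}$. The second condition fails for some $j\le2N$ with probability at most
$$\sum_j\frac C{nb_j^2}\le\frac C{L^2}+o(1).$$
Letting $k_0\to\infty$ and then $L\to\infty$, we find that $q_k\ge q_*$ for all $N\le k\le2N$, with high probability.

The algorithm starts a new run every $N$ blocks and discards each run after $2N$ blocks. It rounds the vector of the older run. Lemma 2 and (9) conclude. $\square$

### A.4 Proof of Theorem 2

Take $s=\theta/1000$, $m=\lfloor n/(2K)\rfloor$ and $m_0=\lfloor n/K^{3/2}\rfloor$. In this proof, $c$ and $C$ are absolute constants.

**The algorithm.** It keeps a set $T$ of $m$ nodes. In each block it draws a uniform set $R$ of $m_0$ nodes, and accumulates $G1_T$ and $G1_R$. It then tests whether
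$$1_T^\top G1_T\ge0.7\,sKm^2/n.$$
If so, the new $T$ indexes the $m$ largest coordinates of $G1_T$. Otherwise it indexes those of $G1_R$. This takes $O(n\log n)$ bits. The *purity* of $T$ is the largest fraction of $T$ lying in one community.

**Regular blocks.** With $W$ as in Appendix A.3, call a block *regular* if:

1. every community starts with at least $0.9n/K$ nodes;
2. at most $0.01m$ refreshed nodes belong to $T$, and at most $0.01m$ belong to any given community at some time of the block, its start included;
3. $|1_T^\top W1_T|\le0.05\,sKm^2/n$;
4. for $U\in\{T,R\}$, at most $0.01m$ nodes are *noisy*, meaning that $|(W1_U)_i|>0.05\,sK|U|/n$.

A node is refreshed and visits a given community with probability at most $(10^{-3}+o(1))/K$. Chernoff bounds therefore show that conditions 1 and 2 fail with probability at most $e^{-cn/K}$. Condition 3 fails with probability at most $e^{-csn}$, by Bernstein's inequality and $\gamma\to0$.

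If condition 4 fails, some signed sum of $k=\lceil0.01m\rceil$ coordinates of $W1_U$ exceeds $0.05\,ksK|U|/n$. Such a sum has variance at most $8sk|U|/n$, so this has probability at most
$$e^{-cksK^2|U|/n}\le e^{-c'ks\sqrt K},$$
with $c'$ absolute. There are at most $(CK)^k$ such sums. For $K\ge K_0(\theta)$, a block is thus irregular with probability at most $e^{-cn/K}$.

**Effect of a regular block.** Suppose that at least $0.59|U|$ nodes of $U$ stay in a community $\mathcal C$ throughout the block. Given the labels, the mean of $(G1_U)_i$ is
$$\frac{s_n|U|}n(K\bar\phi_i-1)+o(1),$$
where $\bar\phi_i$ is the time-averaged fraction of $U$ in the community of $i$. We have $\bar\phi_i\ge0.59$ if $i$ stays in $\mathcal C$, and $\bar\phi_i\le0.41$ if $i$ never visits it.

More than $m$ nodes stay in $\mathcal C$ and are not noisy. They all outrank the nodes that never visit $\mathcal C$ and are not noisy. Hence the $m$ largest coordinates form a set of purity at least $0.98$.

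Similarly, let $\phi_{t,k}$ be the fraction of $T$ in community $k$ at time $t$. In units of $sKm^2/n$, the mean of the test statistic is the time average of $\sum_k\phi_{t,k}^2-1/K$, up to $o(1)$. If the initial purity is at least $0.9$, this average is at least $0.89^2-1/K$, and the test passes. If the initial purity is below $0.6$, it is at most $0.61$, and the test fails. In particular, passing the test always leads to purity at least $0.98$.

**Acquisition is faster than loss.** Call $R$ *lucky* if it starts inside one community and at most $40\%$ of it is refreshed. The largest community has at least $n/K$ nodes, so given the past this has probability at least $p_0=\frac12(2K)^{-m_0}$.

On a regular block, the new purity is at least $0.9$ if the old one was, or if $R$ is lucky. The probability $x_k$ that the purity is below $0.9$ after $k$ blocks therefore satisfies
$$x_{k+1}\le(1-p_0)x_k+e^{-cn/K},\qquad\text{so that}\qquad x_k\le e^{-kp_0}+e^{-cn/K}/p_0.$$
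We have $\log(1/p_0)\le1+nK^{-3/2}\log(2K)$. For large $K$, it follows that $x_k\to0$ uniformly in $k\ge\lfloor e^n/r\rfloor$.

The algorithm outputs label $1$ on $T$ and uniform labels elsewhere. With high probability the purity drops by at most $0.01$ within a block. The advantage is then at least $\frac1{2K}(0.89-1/K)-o(1)\ge\frac1{3K}$. $\square$

### A.5 Proofs of Theorem 3 and Corollary 1

The argument follows the analysis of finite-rank deformations [2, 5]. As in [3], we obtain the eigenvector by differentiating the eigenvalue.

Divide the smoothed matrix by $\sqrt{2\theta}\,\|\beta\|_2$. By (5), up to a multiple of the identity it equals $H+W$, where
$$H=\frac{\zeta}{\sqrt{2\theta}\,\|\beta\|_2}\sum_k\beta(k/\ell)\,\sigma_{t-k}\sigma_{t-k}^\top .$$
Given the labels, $W$ has independent centered off-diagonal entries of variance $(1+o(1))/n$. By Rosenthal's inequality, $\mathbb E|W_{ij}|^k=O(\kappa^{k-2}/n)$ for each $k\geq2$.

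**The noise.** Each entry is $o(1/\sqrt{\log n})$ except with probability $n^{-10}$. For $D>\sqrt n$, this follows from Bernstein's inequality. For $D\le\sqrt n$, a pair has at most $30$ edges in the last $C\ell\log n$ snapshots except with that probability. Older snapshots are negligible, so the entry is then $O(\gamma)$. After truncation and recentering, the norm bound gives $\|W\|_{\rm op}\le2+o(1)$ with high probability.

Let $x,y$ be functions of the labels with entries $O(n^{-1/2})$. Expand the conditional mean of $x^\top W^ky$ over walks. Only walks that use each of their edges at least twice contribute. Those with $\mathsf v$ vertices and $\mathsf e$ distinct edges contribute $O(n^{\mathsf v-\mathsf e-1}\kappa^{k-2\mathsf e})$, so only trees with every edge used exactly twice survive. These walks are closed, and they give $\langle x,y\rangle$ times the $k$th moment of the semicircle law.

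The variance involves pairs of walks sharing an edge. Their union is connected, so the variance is $O(1/n)$. It follows that $\lambda_{\max}(W)\to2$ and that, for $z>2$,
$$x^\top(z-W)^{-1}y-\mathsf g(z)\langle x,y\rangle\to0\ \text{ in probability},\qquad\mathsf g(z)=\tfrac12\big(z-\sqrt{z^2-4}\big).\tag{24}$$

**The signal.** Equip $H^1(\mathbb R)$ with the squared norm $\frac12\int(f^2+f'^2)$. The functions $e_u=e^{-|\cdot-u|}$ satisfy $\langle f,e_u\rangle=f(u)$. For $h\in\mathbb R$, let $H_h=H+h\sigma_t\sigma_t^\top/n$, and let $\mu(h)$ be the top of the spectrum of the compact operator
$$\frac{\sqrt{2\theta}}{\|\beta\|_2}\int_0^\infty\beta(u)\,e_u\otimes e_u\,du+h\,e_0\otimes e_0 .$$
Then $\mu(0)^2=\theta/\theta(\beta)$. The number $\lambda(\beta)$ is also the top eigenvalue of the kernel $\sqrt{\beta(u)}\,e^{-|u-u'|}\sqrt{\beta(u')}$, which is positive on $\{\beta>0\}^2$. By the Perron–Frobenius theorem, this eigenvalue is simple and $f_\beta>0$. Hence $\mu'(0)=f_\beta(0)^2$.

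Truncate the lags at $L\ell$ and round them to a grid of mesh $\ell/L$. This changes $H_h$ in expected spectral norm, and the operator in norm, by amounts that vanish as $n\to\infty$ and then $L\to\infty$. The discretized matrix has bounded rank. Its Gram matrix converges, because
$$\sigma_{t-k}^\top\sigma_{t-k'}/n-e^{-|k-k'|/\ell}\,\mathrm{Id}\to0\quad\text{in probability}.$$
Together with (24), this shows that, for $z>2$,
$$\lambda_{\max}\big((z-W)^{-1/2}H_h(z-W)^{-1/2}\big)\to\mathsf g(z)\mu(h).$$
The left side exceeds $1$ exactly when $\lambda_{\max}(H_h+W)>z$.

Let $B(\mu)=\mu+1/\mu$ for $\mu>1$, and $B(\mu)=2$ otherwise. If $h\ge0$ or $\mu(h)>1$, we obtain $\lambda_{\max}(H_h+W)\to B(\mu(h))$ in probability.

**The eigenvector.** For every $h$,
$$\lambda_{\max}(H_h+W)\ge\lambda_{\max}(H+W)+h\,|\sigma_t^\top x_t|^2/n.$$
We let $n\to\infty$ and then $h\to0$, from both sides if $\mu(0)>1$ and from above otherwise. This gives
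$$|\sigma_t^\top x_t|^2/n\to B'(\mu(0))\,\mu'(0)=\big(1-\theta(\beta)/\theta\big)_+f_\beta(0)^2.$$

**The best profile.** Optimizing $\beta$ is Keller's eigenvalue problem [15]. Sz.-Nagy's inequality [23] states that $\int f^4\le3^{-1/2}\|f'\|_2\|f\|_2^3$ for $f\in H^1(\mathbb R)$. Under the normalization in (10), it gives $\int f^4\le3/4$. By the Cauchy–Schwarz inequality, $\lambda(\beta)^2\le\frac34\|\beta\|_2^2$, that is, $\theta(\beta)\ge2/3$.

For $\beta(u)=\cosh^{-2}(u-L)$, take $f(u)=\frac{\sqrt3}{2\cosh(u-L)}$. As $L\to\infty$, we have $\int\beta f^2\to1$ and $\|\beta\|_2^2\to4/3$, so $\theta(\beta)\to2/3$.

For the two examples, we bound $\lambda(\beta)$ from below by Rayleigh quotients of the kernel. For $1_{[0,2]}$, the constant function gives $\lambda(\beta)\ge1+e^{-2}$, so $\theta(\beta)\le(1+e^{-2})^{-2}<0.78$. For $e^{-u/2}$, the function $e^{-u/2}$ gives $\lambda(\beta)\ge16/21$, so $\theta(\beta)\le441/512<0.87$. $\square$

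**Proof of Corollary 1.** Cut time into windows of $\lceil2\ell\rceil$ snapshots, and store the edge counts of the current window. With high probability they sum to at most $E=\lceil CnD\rceil$, and otherwise the window is abandoned. For $D\le n$, the counts take
$$\log_2\binom{\binom n2+E}{E}=O(S^\star)$$
bits. At the end of each window, store the leading eigenvector of the centered counts with $O(n\log n)$ bits, and use it during the next window. Theorem 3, (9) and Lemma 2 show that this algorithm detects from the end of the first window. $\square$
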